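# Secondary Safety Control by Probing: A Separation Principle under Two Rank Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study output feedback for a linear plant subject to unknown time-varying sector bounded nonlinearities and state-dependent attacks. Two rank conditions are assumed. The secured actuators can excite the argument of each uncertain block without exciting the other arguments at a higher order. The map from the uncertain inputs to the secured sensors is left invertible, although its zeros may be unstable. We prove that some causal controller keeps the state in a bounded safe set, for all sufficiently small initial states and additive perturbations, if and only if the plant is stabilizable with full information and every unforced trajectory invisible to the secured sensors decays. There is no coupling condition, and the sectors may have any width. The controller is nonlinear and gives global exponential input-to-state stability, with constants that are not explicit. It uses short probing pulses, which bring the worst-case estimation error arbitrarily close to its lower bound. For a single scalar block the equivalence needs neither rank condition. In general neither can be dropped. In a third-order example every sector width can be handled, while all finite-dimensional linear controllers, including time-varying ones, fail from width one onward.

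## 1 Introduction

A controller that operates over a network can be corrupted. Lin, Chong and Murguia [1] therefore add a local *secondary controller*, connected to sensors and actuators that the attacker cannot reach. Their plant contains a sector bounded nonlinearity, and the attack may grow with the state. They give sufficient matrix inequalities for a linear secondary controller, note that separation may fail for such plants, and ask how the secured channels should be chosen.

Their conditions include one inequality for the actuators, one for the sensors, and a third that couples the two. This pattern comes from $H_\infty$ control [2,3], and against unstructured dynamic uncertainty nonlinear controllers offer no advantage [4]. A sector bound, however, holds at every instant. Whenever the argument of an uncertain block vanishes, its unknown gain has no effect. We show that a controller can create such instants at will, and that this removes the coupling.

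The main contributions are as follows.

1. Under two rank conditions (Assumptions 1 and 2), we determine the least achievable worst-case estimation error at any finite set of times. It is given by the trajectories that are invisible to the sensors (Theorem 1).
2. Under the same conditions, we characterize exactly when some causal controller is safe for small initial states and small additive perturbations. The criterion is one condition on the actuators and one on the sensors (Theorem 2). For a single scalar block it holds for every plant (Corollary 1).
3. We show that linear controllers can lose an infinite factor in sector width, and that neither rank condition can be dropped in general (Section 4).

The relation to earlier work is as follows.

1. If the map from the uncertain inputs to the sensors is left invertible and minimum phase, high-gain observers recover state feedback; see Petersen and Hollot [5]. This is the closest earlier result. The new case here is that of unstable zeros, which is also the setting of zero-dynamics attacks [6].
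2. Separation is known when the varying parameters are measured [7], and for nonlinear plants with a known model [8,9,10]. Here the parameters are unmeasured and may vary arbitrarily fast.
3. Nonlinear *state* feedback is known to outperform linear feedback in robust stabilization [11,12]. In our example linear state feedback suffices, and the whole gap comes from estimation.
4. Auxiliary inputs are used for observation in [9] and for fault detection in [13]. The proofs also borrow the symmetrization argument of optimal recovery [14], control with a guide [15], and zooming [16]. The new step uses pulses to make symmetrization valid for multiplicative uncertainty.

Section 2 formulates the problem, Section 3 contains the main results, Section 4 gives the examples, and Section 5 concludes.

*Notation.* $|\cdot|$ is the Euclidean norm or the induced matrix norm. For a signal, $\|\cdot\|$ is the supremum of $|\cdot|$ over the interval considered. Ranks of transfer matrices are taken over the rational functions. We write $\mathcal E(\Xi)=\{x:x^\top\Xi x\le1\}$. The constant $c$ may change from line to line.

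## 2 Problem formulation

### 2.1 System description

The plant and its primary controller are described together by

$$\dot x=Ax+Bu+Gw+d,\qquad y=Cx+v,\qquad z=Hx. \tag{1}$$

Here $u$ and $y$ are the secured input and output, $d$ is an additive perturbation, and $v$ is noise. The signals $w$ and $z$ are divided into $m$ blocks, with $z_i=H_ix$ and

$$w_i=\Delta_i(t)z_i+a_i(t),\qquad (\Delta_i(t),a_i(t))\in\mathcal U_i. \tag{2}$$

Each $\mathcal U_i$ is nonempty, compact, convex, and invariant under $a_i\mapsto-a_i$. All signals are measurable and locally bounded. The controller knows the matrices in (1) and the sets $\mathcal U_i$, but not $\Delta_i(t)$ or $a_i(t)$.

**Remark 1.** Completing squares turns the sector inequality of [1] into $|w_1|\le|z_1|$, and its attack inequality into $|w_2|^2\le1+|z_2|^2$. The remaining linear terms are absorbed in $A$. These bounds are (2) with
$$\mathcal U_1=\{(\Delta,0):|\Delta|\le1\},\qquad \mathcal U_2=\{(\Delta,a):|[\Delta\ \ a]|\le1\}.$$
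The model also covers polytopic uncertainty. It allows the nonlinearity to vary with time, and our necessity statements refer to this class.

**Assumption 1.** For each $i$ there is a real rational matrix $Q_i$ such that $H_i(sI-A)^{-1}BQ_i(s)=I$ and $H(sI-A)^{-1}BQ_i(s)$ is proper.

**Assumption 2.** $C(sI-A)^{-1}G$ has full column rank.

**Remark 2.** The matrix $Q_i$ need not be stable or proper. Assumption 1 holds if $H(sI-A)^{-1}B$ has full row rank. It also holds if each $H_iB$ has full row rank: take $H_iBK=I$ and $Q_i=K(H_i(sI-A)^{-1}BK)^{-1}$. Thus one actuator can serve many scalar blocks. Neither assumption restricts the location of poles or zeros.

### 2.2 Safe sets and stealthy trajectories

Let $\mathcal D$ be the set of matrices $\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_m)$ with $(\Delta_i,0)\in\mathcal U_i$. By symmetry and convexity, every gain in (2) belongs to $\mathcal D$. For synthesis we count the bounded term $Ga$, and any state-independent attack, as part of $d$. This gives

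$$\dot x=(A+G\Delta(t)H)x+Bu+d,\qquad y=Cx+v,\qquad \Delta(t)\in\mathcal D, \tag{3}$$

which is itself a special case of (1)–(2).

A *controller* is any causal map $y\mapsto u$. It is *well posed* if all data $x(0),\Delta,d,v$ give exactly one closed-loop trajectory on each interval $[0,T]$. It is *sampled* if, for some $\tau>0$, the input on $[j\tau,(j+1)\tau)$ is determined by $y$ on $[0,j\tau]$. Sampled controllers are well posed. Fix $\Xi\succ0$.

**Definition 1.** A controller is *safe* if there are $\rho,\bar u>0$ with the following property. Every closed-loop trajectory of (3), on any interval $[0,T]$, with $|x(0)|,\|d\|,\|v\|\le\rho$ stays in $\mathcal E(\Xi)$ and has $\|u\|\le\bar u$.

Only the initial state and the additive terms are required to be small. The sectors and the state-dependent part of the attack keep their full size.

**Definition 2.** A trajectory $e$ is *stealthy* if it has $u=0$, $d=0$ and $Ce\equiv0$.

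Consider two conditions, each required to hold for some $M_0\ge1$ and $\lambda_0>0$.

**(S)** For every $x_0$ there is a causal map $\Delta(\cdot)\mapsto u(\cdot)$ for which the solution of (3) with $x(0)=x_0$ and $d=0$ satisfies
$$|x(t)|+|u(t)|\le M_0e^{-\lambda_0t}|x_0|.$$

**(D)** Every stealthy trajectory of (3), on any interval $[0,t]$, satisfies
$$|e(t)|\le M_0e^{-\lambda_0t}|e(0)|.$$

Condition (S) is stabilizability with full information and does not involve $C$. Condition (D) is a detectability property and does not involve $B$.

We address two problems.

(I) How accurately can the state of (1)–(2) be estimated while it is being controlled?

(II) For which secured channels does a safe controller exist?

## 3 Main results for state estimation and secondary controller synthesis

We first recall two standard facts.

**Lemma 1.** Consider a sequence of trajectories of (1)–(2) on $[0,T]$ with $x(0)$, $u$ and $d$ uniformly bounded. Along a subsequence, $x$ converges uniformly and $(u,d,\Delta,a)$ converges weak-$*$. The limit is a trajectory.

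*Proof.* Apply Gronwall's inequality and the Arzelà–Ascoli and Banach–Alaoglu theorems. The product $\Delta Hx$ converges weak-$*$ to the product of the limits. Closed convex pointwise constraints are preserved. ∎

**Lemma 2** (see [17, Chapters 7–8])**.** Under Assumption 2 there is a matrix $F$ such that $\dot e=Ae+Gf$ and $Ce\equiv0$ on an interval imply $f=Fe$ almost everywhere on it.

*Proof.* Put $\mathcal V_0=\ker C$ and $\mathcal V_{k+1}=\mathcal V_k\cap A^{-1}(\mathcal V_k+\operatorname{im}G)$. These subspaces decrease to some $\mathcal V$, and there is $F$ with $(A+GF)\mathcal V\subseteq\mathcal V$. Differentiation and induction show that $e$ stays in $\mathcal V$. Hence $G(f-Fe)\in\mathcal V$ almost everywhere.

If $Gf_0\in\mathcal V$, then $C(sI-A-GF)^{-1}Gf_0\equiv0$. State feedback preserves the rank of this transfer matrix, so $f_0=0$. ∎

We write $F_i$ for the rows of $F$ belonging to block $i$.

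### 3.1 State estimation by probing

A *probe* on $[0,T]$ is a smooth pair $(u^\circ,x^\circ)$, compactly supported in $(0,T)$, such that $\dot x^\circ=Ax^\circ+Bu^\circ$.

**Lemma 3.** Suppose Assumption 1 holds. Let $T,K,\kappa>0$, and let $\mathcal T\subset(0,T]$ be finite. There is a probe, vanishing near $\mathcal T$, such that:

1. its support has measure at most $\kappa$, and $\int_0^T|Hx^\circ|\,dt\le\kappa$;
2. for every $i$, every $s\in[0,T]$ and every $|\zeta|\le K$, some $s'$ satisfies $|s'-s|<\kappa$ and $|H_ix^\circ(s')-\zeta|<\kappa$.

*Proof.* Fix $i$. Let $\pi$ be a monic common denominator, of degree $k$, of $Q_i$ and $(sI-A)^{-1}BQ_i$. The polynomial matrices $U=\pi Q_i$ and $X=\pi(sI-A)^{-1}BQ_i$ satisfy
$$(sI-A)X=BU,\qquad H_iX=\pi I,\qquad \deg HX\le k.$$
Choose a smooth $\chi$, supported in $(-1,1)$, that equals $t^k/k!$ near zero. For a centre $s'$ and a width $\eta\le1$, put
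$$\sigma(t)=\eta^k\chi\Big(\frac{t-s'}{\eta}\Big)\zeta,\qquad u^\circ=U(d/dt)\sigma,\qquad x^\circ=X(d/dt)\sigma.$$
This pulse solves $\dot x^\circ=Ax^\circ+Bu^\circ$. It has $H_ix^\circ(s')=\zeta$ and $|Hx^\circ|\le c|\zeta|$, with $c$ independent of $\eta$.

Divide $[0,T]$ into intervals shorter than $\kappa$. In each interval, place one pulse for every block and every point of a finite $\kappa/2$-net of the ball $|\zeta|\le K$. Use distinct interior centres outside $\mathcal T$. For small $\eta$ the supports are disjoint, and the sum of the pulses has both properties. ∎

Let $\mathcal X_0$ be a compact convex set with $\mathcal X_0=-\mathcal X_0$. Let $\mathcal Z_t$ be the set of endpoints of the stealthy trajectories of (1)–(2) on $[0,t]$ that start in $\mathcal X_0$.

**Theorem 1.**

(a) For every sampled controller and every $e_t\in\mathcal Z_t$, there are two closed-loop trajectories starting in $\mathcal X_0$, with $d=v=0$ and the same input and output on $[0,t]$, such that $x^1(t)-x^2(t)=2e_t$.

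(b) Suppose Assumptions 1 and 2 hold. Fix $T,\bar u,\varepsilon>0$ and a finite set $\mathcal T\subset(0,T]$. There are $\delta>0$ and a probe with the following properties. The probe vanishes near $\mathcal T$, its support has measure at most $\varepsilon$, and $\int_0^T|Hx^\circ|\,dt\le\varepsilon$. Moreover, let $t\in\mathcal T$, and let two trajectories on $[0,t]$

- start in $\mathcal X_0$ and have $\|d\|,\|v\|\le\delta$;
- have the same output and the same input $u$, with $\|u-u^\circ\|\le\bar u$.

Then
$$\operatorname{dist}\Big(\tfrac12\big(x^1(t)-x^2(t)\big),\ \mathcal Z_t\Big)\le\varepsilon. \tag{4}$$

To estimate $p^\top x(t)$, take the midpoint of the range of values consistent with the data. By (b), the error is at most $\max_{e\in\mathcal Z_t}p^\top e+\varepsilon|p|$, whatever bounded control $u-u^\circ$ is applied. By (a), no sampled controller and estimator can guarantee less than the first term.

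*Proof.* (a) Let $e$ be a stealthy trajectory ending at $e_t$, generated by $(\Delta,a)$. Let $\bar x$ be the closed-loop trajectory generated by $(\Delta,0)$ from $\bar x(0)=0$. Then $\bar x\pm e$ are generated by $(\Delta,\pm a)$, and they have the input and output of $\bar x$.

(b) We first treat exact data and then allow perturbations.

*Step 1: exact data.* The signal $\xi=x-x^\circ$ satisfies
$$\dot\xi=(A+G\Delta H)\xi+B(u-u^\circ)+Ga+G\Delta Hx^\circ+d. \tag{5}$$
Suppose $d=0$ and $\int|Hx^\circ|\le\kappa\le1$. Gronwall's inequality gives
$$|\xi|\le c_0,\qquad |\xi(s)-\xi(s')|\le c_0(|s-s'|+\kappa), \tag{6}$$
where $c_0$ does not depend on the probe. Let $x_j^\circ$ be the probe of Lemma 3 with $K=|H|c_0$ and $\kappa=1/j$.

We claim that, for large $j$, (4) holds with $\delta=0$ and $\varepsilon/2$ in place of $\varepsilon$. Otherwise there are a fixed $t\in\mathcal T$ and, for infinitely many $j$, pairs $x_j^1,x_j^2$ that violate it. Put
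$$e_j=\tfrac12(x_j^1-x_j^2),\qquad \bar x_j=\tfrac12(x_j^1+x_j^2).$$
Since $Ce_j\equiv0$, Lemma 2 gives $\tfrac12(w^1-w^2)=Fe_j$. Hence $\dot e_j=(A+GF)e_j$, and $e_j(0)\in\mathcal X_0$. Along a subsequence, $e_j$ converges uniformly to a solution $e$ of the same equation, with $Ce\equiv0$ and $e(0)\in\mathcal X_0$.

For each block, almost everywhere,
$$F_ie_j=\frac{\Delta_i^1+\Delta_i^2}{2}H_ie_j+\frac{a_i^1-a_i^2}{2}+\frac{\Delta_i^1-\Delta_i^2}{2}H_i\bar x_j.$$
Define $W_i(\zeta)=\{\Delta\zeta+a:(\Delta,a)\in\mathcal U_i\}$. By convexity and symmetry, the sum of the first two terms lies in $W_i(H_ie_j)$. Therefore
$$\operatorname{dist}\big(F_ie_j(s),W_i(H_ie_j(s))\big)\le c\,|H_i\bar x_j(s)|. \tag{7}$$
Both sides are continuous, so (7) holds for every $s\in[0,t]$.

Fix $i$ and $s\in(0,t)$. The signal $\bar\xi_j=\bar x_j-x_j^\circ$ satisfies (6). Apply Lemma 3 with $\zeta=-H_i\bar\xi_j(s)$. Together with (6), this gives times $s_j\to s$ with $H_i\bar x_j(s_j)\to0$. Evaluating (7) at $s_j$ and passing to the limit yields
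$$F_ie(s)\in W_i(H_ie(s)).$$
By measurable selection, $e$ is a stealthy trajectory. Thus $e_j(t)\to e(t)\in\mathcal Z_t$, a contradiction.

*Step 2: perturbed data.* Fix a probe from Step 1 with $j\ge1/\varepsilon$. If no $\delta$ worked, there would be pairs violating (4) at a fixed time, with $\delta\to0$. By Lemma 1 they would have a limit pair with $d=v=0$, a common output, and a common input satisfying $\|u-u^\circ\|\le\bar u$. For this pair the distance in (4) is at least $\varepsilon$, which contradicts Step 1. ∎

### 3.2 Secondary controller synthesis

**Theorem 2.** Suppose Assumptions 1 and 2 hold. The following statements about (3) are equivalent.

(i) A safe controller exists.

(ii) Conditions (S) and (D) hold.

(iii) There are a well-posed controller and $M,\lambda>0$ such that every closed-loop trajectory satisfies
$$|x(t)|+|u(t)|\le M\big(e^{-\lambda t}|x(0)|+\|d\|+\|v\|\big). \tag{8}$$

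If (S) and (D) hold with rate $\lambda_0$, then every $\lambda\in(0,\lambda_0)$ is achievable. The implications (iii)⇒(i)⇒(ii) need neither assumption.

The controller in (iii) needs no prior bound on $x(0)$, $d$ or $v$. We prepare the proof with three lemmas.

**Lemma 4.** If a safe controller exists, then a sampled safe controller exists.

*Proof.* On $[j\tau,(j+1)\tau)$, feed the given controller the held value $y(j\tau)$. Let $|x(0)|,\|d\|,\|v\|\le\rho/2$. As long as $|Cx(t)-Cx(j\tau)|\le\rho/2$, the hold and $v$ together act as noise of size at most $\rho$. Safety then gives $|\dot x|\le c$, with $c$ independent of $\tau$. If $|C|c\tau<\rho/2$, the hold error never reaches $\rho/2$. ∎

The next lemma uses the guide construction of Krasovskii and Subbotin [15]. That measuring $\Delta$ does not help continuous-time state feedback is also shown in [18].

**Lemma 5.** Suppose (S) holds and $0<\lambda_1<\lambda_0$. There are $\tau,c_1>0$, a multiple $T_1$ of $\tau$, and a rule that computes $u$ on $[j\tau,(j+1)\tau)$ from estimates $\hat x(0),\dots,\hat x(j\tau)$, such that $|u|\le M_0|\hat x(0)|$ and
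$$|x(T_1)|\le e^{-\lambda_1T_1}|x(0)|+c_1E,\qquad E=\max_{j\tau<T_1}|\hat x(j\tau)-x(j\tau)|+\int_0^{T_1}|d|\,dt.$$

*Proof.* Choose $T_1$ with $M_0e^{-\lambda_0T_1}\le\frac14e^{-\lambda_1T_1}$. If $\hat x(0)=0$, use $u=0$ and Gronwall's inequality. Otherwise, scale so that $|\hat x(0)|=1$.

The rule simulates the system
$$\dot g=(A+G\Delta'H)g+Bu',\qquad g(0)=\hat x(0),$$
where $u'$ is the response to $\Delta'$ supplied by (S). At time $j\tau$, put $p_j=\hat x(j\tau)-g(j\tau)$. On the next sampling interval:

- let $u$ minimize $p_j^\top Bu$ over $|u|\le M_0$;
- let $\Delta'$ maximize $p_j^\top G\Delta'Hg(j\tau)$ over $\mathcal D$.

Causality in (S) makes this recursion well defined. The difference $q=x-g$ satisfies
$$\dot q=(A+G\Delta H)q+h+d,\qquad h=B(u-u')+G(\Delta-\Delta')Hg.$$

Suppose $E\le1$. Then $q$, $g$ and $h$ are bounded independently of $\tau$. On the $j$th interval, $|q-p_j|\le c(\tau+E)$ and $|g-g(j\tau)|\le c\tau$. The two extremal choices therefore give $q^\top h\le c(\tau+E)$. Hence
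$$\tfrac{d}{dt}|q|^2\le c\big(|q|^2+\tau+E+|d|\big),$$
and $|q(T_1)|^2\le c(\tau+E)$.

Choose $\tau$ dividing $T_1$, and $E_0\le1/2$, so that $E\le E_0$ implies $|q(T_1)|\le\frac14e^{-\lambda_1T_1}$. In that case
$$|x(T_1)|\le\tfrac12e^{-\lambda_1T_1}\le e^{-\lambda_1T_1}|x(0)|.$$
If $E>E_0$, Gronwall's inequality gives $|x(T_1)|\le c(1+E)\le c_1E$. ∎

We now connect this rule to the estimator.

**Lemma 6.** Suppose Assumptions 1 and 2, (S) and (D) hold, and let $0<\lambda<\lambda_0$. For arbitrarily large $T$ there are $\delta,M_1>0$ and a sampled controller $\mathcal K_1$ on $[0,T]$ with the following properties. It has $\|u\|\le M_1$ for every measured signal. If $|x(0)|\le1$ and $\|d\|,\|v\|\le\delta$, then
$$|x(T)|\le e^{-\lambda T},\qquad \|y\|\le M_1.$$

*Proof.* Apply Lemma 5 with $\lambda_1\in(\lambda,\lambda_0)$, and let $T$ be a multiple of $T_1$. Apply Theorem 1(b) to (3), with $\mathcal X_0$ the unit ball and $\mathcal T=\{\tau,2\tau,\dots,T\}$. The numbers $\bar u$ and $\varepsilon\le1$ are chosen below. We may take $\delta\le\varepsilon$.

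Set $\hat x(0)=0$. At $t\in\mathcal T$, let $\hat x(t)$ be the endpoint of any trajectory that starts in the unit ball, has $\|d\|,\|v\|\le\delta$, and reproduces the recorded input and output. Use zero if there is none. Feed these estimates to the rule of Lemma 5, restarted at each multiple of $T_1$. Clip its output to the ball of radius $\bar u$ and add $u^\circ$. This defines $\mathcal K_1$.

For the initial states and perturbations in the statement, (4) and (D) give
$$|\hat x(t)-x(t)|\le2M_0e^{-\lambda_0t}+2\varepsilon$$
at every sampling time. At these times $\xi=x-x^\circ$ equals $x$. By (5), $\xi$ solves (3) with input $u-u^\circ$ and perturbation $d+G\Delta Hx^\circ$. On $[lT_1,(l+1)T_1]$, the quantity $E$ of Lemma 5 is therefore at most $2M_0e^{-\lambda_0lT_1}+c_2\varepsilon$.

If no clipping has occurred before $lT_1$, iterating Lemma 5 gives
$$|x(lT_1)|\le c_3\big(e^{-\lambda_1lT_1}+\varepsilon\big).$$
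The constants $c_2$ and $c_3$ do not depend on $T$, $\varepsilon$ or $\bar u$. The unclipped input on the next interval is then at most $M_0(2c_3+2M_0+2)$. Take this number as $\bar u$. By induction, clipping never occurs.

Finally, take $T$ large and then $\varepsilon$ small, so that $c_3(e^{-\lambda_1T}+\varepsilon)\le e^{-\lambda T}$. The probe is now fixed, and Gronwall's inequality gives $M_1$. ∎

*Proof of Theorem 2.* The implication (iii)⇒(i) follows by taking $\rho$ small.

*(i)⇒(ii).* By Lemma 4 we may use a sampled controller. Let $\mathcal E(\Xi)$ lie in the ball of radius $r_0\ge\rho$, and put $\mu=\rho/(3r_0)$.

Given $|x_0|=\rho$ and $\Delta(\cdot)$, run the closed loop with $v=0$ and $d=\mu x$. As long as $|x|\le3r_0$, this perturbation is admissible, and so $|x|\le r_0$. By continuity, $|x|\le r_0$ and $|u|\le\bar u$ for all time. The pair $(e^{-\mu t}x,e^{-\mu t}u)$ solves (3) with $d=0$ and depends causally on $\Delta$. Scaling gives (S).

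Next let $e$ be stealthy, generated by $\Delta$, with $|e(0)|=\rho$. Put $\tilde e(t)=\exp(\mu t)e(t)$. Let $x$ be the unperturbed closed-loop trajectory generated by $\Delta$ from $x(0)=0$. Then $x+\tilde e$ is a closed-loop trajectory with the same output and with $d=\mu\tilde e$. As long as $|\tilde e|\le3r_0$, both trajectories are safe, and so $|\tilde e|\le2r_0$. By continuity this bound always holds, which gives (D).

*(ii)⇒(iii).* Take $T$ in Lemma 6 so large that $M_0e^{-\lambda_0T}<\theta/2$, where $\theta=e^{-\lambda T}$. We claim that all trajectories of (3) on $[0,T]$ satisfy
$$|x(T)|\le\tfrac\theta2|x(0)|+c\big(\|Cx\|+\|u\|+\|d\|\big). \tag{9}$$
Otherwise, after scaling, there are trajectories with $|x(T)|=1$, $|x(0)|\le2/\theta$ and $\|Cx\|+\|u\|+\|d\|\to0$. Lemma 1 gives a stealthy limit, which contradicts (D).

On $[kT,(k+1)T)$, run $\mathcal K_1$ at a scale $R_k$. That is, use $u=R_k\mathcal K_1(y/R_k)$, with $u=0$ if $R_k=0$. Put
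$$X_k=|x(kT)|,\qquad Y_k=\frac1{M_1}\sup_{[kT,(k+1)T]}|y|,\qquad \nu=\frac{\max(\|d\|,\|v\|)}{\delta}.$$
Lemma 6, inequality (9) and Gronwall's inequality give, for some $\Gamma\ge1$,
$$\max(X_k,\nu)\le R_k\ \Longrightarrow\ X_{k+1}\le\theta R_k\ \text{ and }\ Y_k\le R_k, \tag{10}$$
$$X_{k+1}\le\tfrac\theta2\big(X_k+\Gamma\max(R_k,Y_k)+\Gamma\nu\big), \tag{11}$$
$$Y_k\le c(X_k+R_k+\nu). \tag{12}$$
Define the scales by $R_0=0$ and
$$R_{k+1}=\begin{cases}\theta R_k,&Y_k\le R_k,\\ 2\Gamma Y_k,&Y_k>R_k.\end{cases} \tag{13}$$
Call the second case a *reset at step $k$*. Let $s_k=\theta^kX_0+\Gamma\nu$, so that $s_{k+1}\ge\theta s_k$.

If $X_k\le\Gamma R_k+s_k$, then (11) gives $X_{k+1}\le\theta\Gamma\max(R_k,Y_k)+s_{k+1}$. Induction and (13) show that
$$X_k\le\Gamma R_k+s_k\quad\text{for all }k, \tag{14}$$
$$X_j\le\tfrac12R_j+s_j\quad\text{if }j=0\text{ or step }j-1\text{ is a reset}. \tag{15}$$

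There is no reset at a step with $R_k>2s_k$. To see this, let $j\le k$ be the last index covered by (15). Then $R_j=\theta^{j-k}R_k>2s_j$, and so $X_j\le R_j$. Also $R_l\ge R_k>\nu$ for $j\le l\le k$. Repeated use of (10) gives $Y_k\le R_k$.

At a reset we thus have $R_k\le2s_k$. Then (12)–(14) give $R_{k+1}\le c_4s_{k+1}$ for a fixed $c_4$. Steps without a reset preserve this bound. Hence $R_k\le c_4s_k$ and $X_k\le(\Gamma c_4+1)s_k$ for all $k$. Since $|u|\le M_1R_k$, Gronwall's inequality on each interval proves (8). ∎

**Remark 3.** Apart from its scale, the controller consists of a state feedback rule that depends only on (S) and an estimator whose accuracy depends only on (D). The construction is not a numerical design. The estimator solves a nonconvex feasibility problem, $\delta$ comes from compactness, and the pulses may cause large peaks. Thus $M$ may be very large, and Theorem 2 does not find the largest additive attack that a given safe set tolerates.

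### 3.3 The case of one scalar nonlinearity

**Corollary 1.** If $m=1$ and $w,z$ are scalar, then statements (i), (ii) and (iii) of Theorem 2 are equivalent for every $(A,B,C,G,H)$.

*Proof.* Only (ii)⇒(iii) needs proof. Absorb a fixed gain into $A$, so that $0\in\mathcal D$. If $H(sI-A)^{-1}B$ and $C(sI-A)^{-1}G$ are both nonzero, then both assumptions hold.

Otherwise, (S) and (D) with $\Delta=0$ show that $(A,B,C)$ is stabilizable and detectable. Use a stabilizing observer-based linear controller, started at zero. Let $n_c$ be its order.

If $H(sI-A)^{-1}B\equiv0$, the reachable subspace $\mathcal R$ of $(A,B)$ lies in $\ker H$. The subspace $\mathcal R\times\mathbb R^{n_c}$ is invariant for every closed-loop matrix, and the restriction to it is constant and Hurwitz. The quotient dynamics do not depend on $u$, so they are uniformly exponentially stable by (S).

If $C(sI-A)^{-1}G\equiv0$, the unobservable subspace $\mathcal N$ contains $\operatorname{im}G$. The subspace $\mathcal N\times\{0\}$ is invariant, and the dynamics on it are uniformly exponentially stable by (D). The quotient matrix is constant and Hurwitz.

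In both cases the closed loop is a cascade of uniformly exponentially stable linear systems with bounded coupling. This gives (8). ∎

### 3.4 Selection of the secured channels

In this subsection, $\mathcal D$ consists of all block diagonal matrices with $|\Delta_i|\le L$. Let $L^*(B,C)$ be the supremum of the widths $L$ that admit a safe controller. Let $L_S(B)$ and $L_D(C)$ be the corresponding suprema for (S) and (D), with $\sup\emptyset=0$. Under Assumptions 1 and 2, or for one scalar block,
$$L^*(B,C)=\min\{L_S(B),\,L_D(C)\}. \tag{16}$$
Each assumption involves only one of $B$ and $C$. Among channels that satisfy them, sensors and actuators can therefore be selected independently. The sensor condition usually reduces to a linear test.

**Proposition 1.** Condition (D) holds if and only if every stealthy trajectory of (3) on $[0,\infty)$ tends to zero.

Suppose also that Assumption 2 holds, and that distinct invariant zeros of $(A,G,C)$ in the closed right half-plane have different real parts unless they are conjugate. Then (D) holds if and only if $(A+G\Delta H,C)$ is detectable for every *constant* $\Delta\in\mathcal D$.

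*Proof.* Necessity is immediate in both statements.

Suppose all stealthy trajectories on $[0,\infty)$ tend to zero. Then there is $T_*$ such that each stealthy trajectory on $[0,T_*]$ with $|e(0)|=1$ reaches norm $1/2$. Otherwise Lemma 1 and a diagonal argument would give one on $[0,\infty)$ with $|e|\ge1/2$. Iteration and Gronwall's inequality give (D).

For the second statement, let a stealthy trajectory $e$ fail to tend to zero. By Lemma 2, it solves $\dot e=(A+GF)e$ in $\mathcal V$, and $|F_ie|\le L|H_ie|$. The eigenvalues of $A+GF$ on $\mathcal V$ are the invariant zeros. The hypothesis on their real parts gives
$$e(t)=t^k\exp(\sigma t)\big(\operatorname{Re}(\exp(\mathrm i\omega t)p)+o(1)\big).$$
Here $\sigma\ge0$, and $p$ is an eigenvector for $\sigma+\mathrm i\omega$ with $Cp=0$, real if $\omega=0$.

Taking limits shows that $|F_iq|\le L|H_iq|$ for all $q$ in the real span of $\operatorname{Re}p$ and $\operatorname{Im}p$. Thus $H_iq\mapsto F_iq$ is a well-defined linear map of norm at most $L$. Extend it by zero on the orthogonal complement of its domain, and call it $\Delta_i$. Then $(A+G\Delta H)p=(\sigma+\mathrm i\omega)p$, so the pair is not detectable. ∎

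For one scalar block and Hurwitz $A$, put $P(s)=H(sI-A)^{-1}G$. Under the hypotheses of Proposition 1,
$$L_D(C)=\min\Big\{\frac1{|P(s)|}:\ \operatorname{Re}s\ge0,\ \ C(sI-A)^{-1}G=0,\ \ P(s)\in\mathbb R\setminus\{0\}\Big\},$$
where the minimum of the empty set is $\infty$. An unstable zero at which $P$ is not real imposes no limit.

**Remark 4.** Let the columns of $N$ be a basis of $\ker B^\top$. By Finsler's lemma, (S) holds if some $X\succ0$ satisfies
$$N^\top(AX+XA^\top+GG^\top+L^2XH^\top HX)N\prec0.$$
This is the analogue of the actuator inequality of [1]. Under Assumption 1 and the hypotheses of Proposition 1, it is the only matrix inequality needed to obtain (8). Detectability for constant gains replaces the sensor inequality, and the coupling inequality disappears.

## 4 Case studies

### 4.1 Linear controllers can lose an infinite factor

Consider
$$\dot x_1=2x_1+x_2,\qquad \dot x_2=-x_1+2x_2+u,\qquad \dot x_3=x_1-x_3+w,$$
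with $y=x_3$ and $|w|\le L|x_2|$.

Linear state feedback gives (S) for every $L$, because $w$ affects only $x_3$. On a stealthy trajectory, $|x_1|\le L|x_2|$. But $(x_1,x_2)$ rotates, so $x_2$ vanishes in every closed interval of length $\pi$. A stealthy trajectory on such an interval is therefore zero, and (D) holds. By Theorem 2, a controller satisfying (8) exists **for every $L$**.

Now let $L\ge1$. Take any finite-dimensional linear controller with locally bounded, possibly time-varying, coefficients. Fix $T$, and run the adjoint of the closed loop backward from time $T$, starting at the first unit vector. In reversed time,
$$p_1'=2p_1-p_2+p_3,\qquad p_2'=p_1+2p_2+\Delta p_3,$$
whatever the controller is.

At each point of a grid of step $\tau$, choose signs $\sigma_1,\sigma_2\in\{\pm1\}$ with $\sigma_ip_i=|p_i|$. Use $\Delta=-\sigma_1\sigma_2$ until the next point. Then $p_3$ cancels from $\sigma_1p_1'+\sigma_2p_2'$. The values of $V=|p_1|+|p_2|$ on the grid satisfy
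$$V_{j+1}\ge(1+\tau)V_j-c\tau^2,$$
where $c$ depends on the controller and on $T$, but not on $\tau$.

For small $\tau$, the final value is at least $e^T/2$. Some unit initial plant state therefore gives $|x_1(T)|\ge e^T/4$. Since $T$ is arbitrary, no such linear controller is safe.

### 4.2 Assumption 1 cannot be dropped

In this example and the next, suppose that a safe controller exists. By Lemma 4 it may be taken to be sampled. We construct a shrinking family of trajectories with $d=v=0$ and a common output, and hence a common input. Sampling lets us do this one interval at a time.

Consider
$$\dot x_1=x_1+x_2,\quad \dot x_2=-x_2+u,\quad \dot x_3=-\tfrac12x_3+w_1,\quad \dot x_4=-x_4+x_1+w_2,$$
with $y=(x_3,x_4)$, $|w_1|\le6|x_2|$ and $|w_2|\le|x_3|$. Assumption 2 holds. Stabilizing $(x_1,x_2)$ gives (S). The only stealthy trajectory is zero, so (D) holds.

Start from $(\alpha,0,\rho/2,0)$, with $\alpha$ in the interval $J=[-\rho/4,\rho/4]$. Use $w_1=6|x_2|$. Write $x_1=e^t(\alpha-r)$ and $q=e^{-t}x_3$. Then $r$ and $q>0$ do not depend on $\alpha$, and
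$$\dot r=-e^{-t}x_2,\qquad \dot q=-\tfrac32q+6|\dot r|.$$

Let $J$ have centre $\alpha_0$ and half-length $\ell$. The choice $w_2=e^t(\alpha_0-\alpha)$ makes $y$ independent of $\alpha\in J$. It is admissible while $\ell\le q$. Whenever $q$ falls to $\ell$, replace $J$ by a half of it that contains a point farthest from $r$. These events are at least $\frac23\ln2$ apart.

Put $h=\max_{\alpha\in J}|\alpha-r|\ge\ell$ and
$$\Phi=\min(q,2\ell)\,(q+6h).$$
Both $h$ and $\Phi$ are continuous at the halving times. Since $|\dot h|\le|\dot r|$, we have $\frac d{dt}(q+6h)\ge-\frac32q$.

If $q>2\ell$, then $\dot\Phi\ge-\frac32\Phi$. If $q\le2\ell$, then $q/(q+6h)\le\frac14$, and so $\dot\Phi\ge-\frac{15}8\Phi$. Hence $e^{2t}\Phi\to\infty$. But
$$e^{2t}\Phi\le x_3\Big(x_3+6\max_{\alpha\in J}|x_1|\Big),$$
and safety bounds the right-hand side. Thus no safe controller exists.

### 4.3 Assumption 2 cannot be dropped

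Consider
$$\dot x_1=x_1+u_1,\qquad \dot x_2=x_2+\tfrac15(x_1+w_1)+u_2,\qquad \dot x_3=-x_3+x_2+w_2,$$
with $y=x_3$, $|w_1|\le\frac12|x_1|$ and $|w_2|\le|x_1|$. Assumption 1 holds, and the feedback $u_i=-2x_i$ gives (S).

A stealthy trajectory has $x_1=\alpha e^t$ and $|e^{-t}x_2|\le|\alpha|$. The derivative of $e^{-t}x_2$ has the sign of $\alpha$ and modulus at least $|\alpha|/10$. A stealthy trajectory longer than $20$ is therefore zero, and (D) holds.

Start from $(\alpha,0,0)$, with $\alpha\in J=[-\rho,\rho]$. Write $x_1=e^t(\alpha-r(t))$ and $g(\alpha)=e^{-t}x_2$. We proceed in stages of length $2$. At the start of each stage, $g$ will be affine on $J$ with slope $\sigma$, where $|\sigma|\le2/5$. This holds initially.

Translate $\alpha$ and $r$, and rescale all amplitudes, so that $J=[-6,6]$. Keep only the intervals $J_\pm=\pm[4,6]$. Call $J_+$ *active* when $r\le0$, and $J_-$ active otherwise. On the active interval use $e^{-t}w_1=-2(\alpha\mp5)$, and on the other use $w_1=0$. This is admissible because $|\alpha-r|\ge4$ on the active interval.

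Let $t_\pm$ be the time for which $J_\pm$ has been active in this stage. Up to a term common to both intervals,
$$g(\alpha)=\Big(\sigma+\frac{t_++t_-}{5}\Big)\alpha-\frac25t_\pm(\alpha\mp5),\qquad\alpha\in J_\pm.$$
Its slopes on $J_\pm$ are $\sigma\mp(t_+-t_-)/5$, of modulus at most $4/5$. Its difference quotients between the two intervals have modulus at most $4/5+1/10$.

Thus $g$ has a piecewise affine 1-Lipschitz extension $\bar g$ to $\mathbb R$. The choice
$$e^{-t}w_2=\bar g(r)-g(\alpha)$$
is admissible. It makes $x_2+w_2$, and hence $y$, independent of $\alpha$.

At the end of the stage, one of the two slopes has modulus at most $2/5$. Take that interval as the new $J$. Each stage multiplies the spread of the possible values of $x_1$ by $e^2/6>1$. Thus no safe controller exists.

## 5 Conclusions

For time-varying sector uncertainty and state-dependent attacks, safety under small initial states and additive perturbations is equivalent to one condition on the secured actuators and one on the secured sensors. This holds for every plant with one scalar block. For general blocks it holds under two rank conditions, neither of which can be dropped. Within this class, the secured sensors tolerate the same sector widths as full information does, unless they admit a stealthy trajectory that fails to decay. Explicit bounds on the gain $M$, and a computationally efficient estimator, remain open.
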